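# A Decomposition with Guarantees for the Knapsack Problem for Perishable Items over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

The Knapsack Problem for Perishable Items (KPPI) asks how to keep refilling a promotion space with items that disappear at random and perish at deadlines. Jacko and Niño-Mora transformed it approximately into a 0-1 knapsack problem, without an error bound. For $I$ independent single-unit items, horizon $T$ and item costs at most $c$, we give a randomized polynomial-time decomposition into one 0-1 knapsack problem per period. Its expected cost exceeds the optimum by $O(c\log I\sqrt{I\log 2T})$ plus a packing term. The packing term is zero for unit weights. It is $O(c\sqrt I)$ if no item fills more than a fraction $1/\sqrt I$ of the knapsack, or if $T\le\sqrt I$. The guarantee holds against a linear programming bound, and against that bound it is optimal in the worst case up to a factor $O(\log I)$. For arbitrary weights, approximating the optimal cost within $cI^{1-\delta}$ is NP-hard for every fixed $\delta>0$.

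## 1 Introduction

### 1.1 Motivating Problem: Promotion over a Long Season

A store holds many perishable products and has a small display on which they sell faster. The display can be rearranged every period, and a product still unsold at its deadline causes a loss. Over a long season there may be as many periods as products, while the display holds only a few products at once. We look for a rule for filling it whose loss per product is provably close to optimal in this regime too.

### 1.2 The Model and Knapsack Problem Literature

Jacko and Niño-Mora [11] introduced the KPPI to describe this situation. Their main result is a decomposition: a closed-form marginal productivity index (MPI) is computed for each item, and the indices serve as values in a 0-1 knapsack problem. The transformation is exact when all deadlines equal one, and otherwise it is supported by experiments. Jacko [10] developed this index-knapsack heuristic further. Graczová and Jacko [8] extended it to products with several units, which we do not treat.

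A related problem is that of serving, one per period, customers who leave at random. Cygan et al. [5] obtained a 0.709-approximation by randomly assigning customers to periods according to a linear program. Segev [13] gave a quasi-polynomial approximation scheme. That model has no weights or deadlines, and service always succeeds.

### 1.3 Bandit Problem Literature

The KPPI is a restless bandit problem in the sense of Whittle [14], with a finite horizon. Hu and Frazier [9] obtained asymptotically optimal policies for such problems by pricing the capacity separately in each period. Brown and Smith [2] proved a gap of order $\sqrt I$, and Brown and Zhang [3] did so for heterogeneous bandits sharing several resources. For identical bandits, smaller gaps hold under non-degeneracy (Gast, Gaujal and Yan [7]) or uniqueness of the relaxed solution (Yan, Wang and Ying [15]).

These results concern a fixed horizon. Their constants grow with $T$, exponentially in the general square-root bound of [7]. We do not improve the fixed-horizon rates. We show that for the KPPI the square-root rate survives, up to logarithms and the packing term, when the horizon grows and the capacity does not. We know of no earlier bound for this problem with a logarithmic dependence on $T$.

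Several of our tools are standard. Random assignment to periods follows [5]. Thinning a relaxed solution to meet a hard constraint, and simulating actions that are not carried out, are familiar in stochastic rounding [see, e.g., 1, 4]. Tracking a fluid solution with a safety stock is familiar in queueing control [12]. What we add is an exponential budget for each item and a weighting of time, which together control overflows when items are selected ahead of plan.

### 1.4 Paper Overview

Section 2 defines the policy and proves its guarantee (Theorem 2.2). The guarantee needs no non-degeneracy or homogeneity, and its constants do not depend on the probabilities or the discount factor.

Section 3 proves that (1) the MPI heuristic can lose $\Omega(cI)$ with unit weights and two periods, (2) our bound is nearly the best possible against the relaxation, and (3) with arbitrary weights no polynomial-time policy can dispense with the packing term unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

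## 2 Knapsack Problem for Perishable Items

There are $I\ge2$ items and a knapsack of integer capacity $W$. Item $i$ has an integer weight $1\le w_i\le W$ and a deadline $T_i\ge 1$. Put $T=\max_iT_i$ and $w_{\max}=\max_iw_i$.

In each period $t=1,\dots,T$ we select present items of total weight at most $W$. Item $i$ survives the period with probability $p_i$ if selected and $q_i$ if rested, independently of the other items. Here $0\le p_i<q_i\le1$, and we write $r_i=p_i/q_i$. An item that survives period $T_i$ perishes.

Let $D_i$ be the period in which item $i$ disappears, with $D_i=T_i+1$ if it perishes. The item costs $f_i(D_i)$, where $f_i$ is nondecreasing with values in $[0,c]$. The model of [11], with deadline cost $c_i$ and discount factor $\beta$, is the case $f_i(D)=\beta^{T_i}c_i\mathbf 1\{D=T_i+1\}$. The general form also covers discounted sales revenue.

We write $J^\pi$ for the expected total cost of a policy $\pi$, $J^*$ for the optimum, and $J^{\rm PAS}$ for the cost of never selecting anything. The *saving* of $\pi$ is $J^{\rm PAS}-J^\pi$. Polynomial time means polynomial in $T$ and the input length. We use the convention $0^0=1$.

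### 2.1 Linear Programming Formulation

Define $\varphi_i(T_i+1)=f_i(T_i+1)$ and, for $t\le T_i$,
$$\varphi_i(t)=(1-q_i)f_i(t)+q_i\varphi_i(t+1),\qquad v_{it}=(q_i-p_i)\bigl(\varphi_i(t+1)-f_i(t)\bigr).$$
Then $0\le v_{it}\le c$. In the model of [11], $v_{it}=\beta^{T_i}c_i(q_i-p_i)q_i^{T_i-t}$.

**Lemma 2.1** *Under any policy, even one that ignores the capacity,*
$$\mathbb E f_i(D_i)=\varphi_i(1)-\sum_t v_{it}\,\mathbb P(i\text{ is selected in period }t).$$

*Proof.* Consider the process equal to $\varphi_i(t)$ if $D_i\ge t$ and to $f_i(D_i)$ otherwise. It starts at $\varphi_i(1)$ and ends at $f_i(D_i)$. Its conditional expected increment in period $t$ is $-v_{it}$ if $i$ is selected and zero otherwise. ∎

Let $x_{it}$ and $y_{it}$, for $t\le T_i$, stand for the probabilities that $i$ is present and that it is selected in period $t$. Imposing the capacity only in expectation gives
$$
\begin{aligned}
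S=\max\ &\sum_{i,t}v_{it}y_{it}\\
\text{subject to }\ &x_{i1}=1,\quad x_{i,t+1}=q_ix_{it}-(q_i-p_i)y_{it},\quad 0\le y_{it}\le x_{it},\\
&\sum_iw_iy_{it}\le W\quad\text{for all }t.
\end{aligned}\tag{LP}
$$
By Lemma 2.1, $J^{\rm LP}:=J^{\rm PAS}-S\le J^*$.

Fix an optimal solution, and put $y_{it}=0$ for $t>T_i$. It is realized, ignoring the capacity, by selecting each present item with probability $y_{it}/x_{it}$ (zero if $x_{it}=0$). Hence $S\le cI$. We assume $S>0$, since otherwise every policy is optimal.

### 2.2 Calendar-Knapsack Policy

The policy uses the parameters
$$a=\ln I,\qquad \eta_t=\frac{t^a}{\sum_{u=1}^tu^a},\qquad \Lambda=\sum_{t=1}^T\eta_t,\qquad z=\min\Bigl\{a,\ \ln\Bigl(1+\frac T{1+a}\Bigr)\Bigr\},$$
$$\mu=\sqrt{\frac{(1+z)S}{c\Lambda}},\qquad \varepsilon=\min\{1,z/\mu\},\qquad m_i=\frac{\mu w_i}W .$$

At the outset, each item independently draws a *calendar* $A_i$, which contains each date $t\le T_i$ independently with probability $y_{it}/x_{it}$. The calendar is then trimmed by three rules, using fresh independent randomness.

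- **(a)** Draw an exponential budget $E_i$ of mean one. Delete every date $t$ with $m_i\sum_{d\in A_i,\,d\le t}\eta_d>E_i$.
- **(b)** Delete every date $t$ with $q_i^t<1/I$.
- **(c)** With probability $\varepsilon$, delete all dates.

What remains is an initial segment of $A_i$.

An item is *open* if it is present, has an unused date in its trimmed calendar, and has not been written off in Step 3 below. Its *index* is its earliest unused date. In period $t$, the *calendar-knapsack policy* (CK) proceeds as follows.

1. Order the open items by increasing index, breaking ties by label. Let $U_t$ be the set of those with index $t$. The *shortlist* $N_t$ is the shortest initial segment that contains $U_t$ and has weight at least $W$. If there is none, $N_t$ consists of all open items.

2. Select items by solving
$$\max\Bigl\{\sum_{i\in N_t}v_{it}\xi_i:\ \sum_{i\in N_t}w_i\xi_i\le W,\ \ \xi_i\in\{0,1\}\Bigr\}.\tag{KP}$$

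3. Every shortlisted item uses up its earliest date. If it was not selected and survives the period, it is written off with probability $1-r_i$, independently, and is rested from then on.

Since $U_t\subseteq N_t$, induction shows that all indices are at least $t$ at the start of period $t$.

Problem (KP) need not be solved exactly. It suffices to do as well as each feasible one among three candidates: the best single item, the shortlist without its last item, and the greedy solution. The greedy solution takes items by decreasing $v_{it}/w_i$ until one does not fit. Thus CK runs in polynomial time. Irrational numbers occur only in the trimming probabilities, which can be computed to exponential precision.

**Theorem 2.2 (Guaranteed reduction of KPPI to KP)** *On every instance,*
$$J^{\rm CK}-J^*\ \le\ J^{\rm CK}-J^{\rm LP}\ \le\ c+2\sqrt{cSH}+\min\{\rho S,\ cT\},\tag{1}$$
*where*
$$H=\min\bigl\{3T,\ (1+\ln I)^2(1+\ln T)\bigr\},\qquad \rho=\min\Bigl\{\frac12,\ \frac{2(w_{\max}-1)}W\Bigr\}.$$

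We call the last term of (1) the *packing term*. Two consequences follow from $S\le cI$.

**Corollary 2.3** *With unit weights and any capacity,*
$$J^{\rm CK}-J^*\le c+2c(1+\ln I)\sqrt{I(1+\ln T)}.$$
*With arbitrary weights, the same bound holds with $2c\sqrt I$ added, provided that $w_{\max}\le W/\sqrt I$ or $T\le\sqrt I$.*

**Corollary 2.4** *Let $I\to\infty$ with $c$ bounded, $\ln T=o(I/\ln^2I)$ and $\min\{(w_{\max}-1)/W,\ T/I\}\to0$. Then the gap per item, $(J^{\rm CK}-J^*)/I$, tends to zero.*

### 2.3 Calculation of the Suboptimality Gap

Let the *ideal policy* be the one that selects the whole shortlist, ignoring the capacity. Under CK, a shortlisted item that is not selected stays present and is not written off with probability $q_ir_i=p_i$. Hence the calendars, open items and shortlists have the same joint law under the two policies.

An item *follows* a calendar if it is selected exactly on the dates of that calendar, as long as it is present. Following $A_i$ realizes the solution of (LP), so
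$$y_{it}=\mathbb E\bigl[\mathbf 1\{t\in A_i\}\,q_i^{t-1}r_i^{|A_i\cap[1,t)|}\bigr].\tag{2}$$
For a set $N$ of items write $w(N)=\sum_{i\in N}w_i$ and $v_t(N)=\sum_{i\in N}v_{it}$. We bound in turn the losses from trimming, overflow and packing.

**Lemma 2.5** $\ \mathbb E\sum_tv_t(N_t)\ge S-\varepsilon S-c-c\mu\Lambda$.

*Proof.* By Lemma 2.1, the left side is the saving of the ideal policy. Give each item independent variables $L_i,G_i\ge1$ with $\mathbb P(L_i>t)=q_i^t$ and $\mathbb P(G_i>k)=r_i^k$. Let $D_i$ be the minimum of $L_i$, $T_i+1$ and the period of the item's $G_i$-th selection. This reproduces the dynamics under every policy.

The ideal policy makes the $k$-th selection of an item no later than its $k$-th date, unless the item has already disappeared. Since $f_i$ is nondecreasing, it saves at least as much as following the trimmed calendars does.

Following the untrimmed calendars saves $S$. We apply the three rules one at a time.

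Given $A_i$, a date $t\in A_i$ is the first one deleted by (a) with probability at most $m_i\eta_t$. This matters only if the item is still present on that date. The total loss is therefore at most $c\sum_{i,t}m_i\eta_ty_{it}\le c\mu\Lambda$.

If $t_0$ is the least integer with $q_i^{t_0}<1/I$, rule (b) can change $D_i$ only when $L_i>t_0$. It loses at most $c/I$ per item.

Finally, rule (c) multiplies the saving by $1-\varepsilon$. ∎

Define the relative overflow $O_t=(w(U_t)/W-1)^+$, and put $\kappa_t=\min\{1,1/(\mu\eta_t)\}$.

**Lemma 2.6** *For all $i$ and $t$,*
$$\mathbb E\bigl[\mathbf 1\{i\in U_t\}\min\{1,O_t\}\bigr]\le\kappa_te^{-\varepsilon\mu}y_{it}.$$

*Proof.* Fix $i$ and $t$. For $u\le t$ let $g_u=u^a/\sum_{k\le t}k^a$. These numbers increase with $u$, sum to one, and satisfy $g_u\le\eta_u$ and $g_t=\eta_t$. If $d\le t$ is in the trimmed calendar of item $j$ and $u\le d$, then rule (b) gives
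$$g_u/g_d=(u/d)^a\le e^{-a(d-u)/d}\le q_j^{\,d-u}.\tag{3}$$
Let $R_j=m_j\sum g_u$, where the sum is over the periods $u\le t$ in which $j$ is shortlisted with index at most $t$.

*An overflow forces all earlier shortlists to be full.* Suppose $O_t>0$. In every period $u<t$, the items of $U_t$ were open with index at most $t$. The items with index at most $t$ therefore formed an initial segment that contained $U_u$ and weighed more than $W$. Thus $N_u$ had weight at least $W$ and contained only such items. Also $N_t=U_t$. It follows that $\sum_jR_j\ge\mu+\mu\eta_tO_t$. Since $\min\{1,O\}\le\kappa_te^{\mu\eta_tO}$ for $O\ge0$, we have in all cases
$$\min\{1,O_t\}\le\kappa_te^{-\mu}\prod_je^{R_j}.\tag{4}$$

*Early selection does not increase the exponential moment.* Condition on all calendars and their trimming. We construct nonnegative processes $M_j(u)$, $u=1,\dots,t+1$. For a given item, drop the subscript, let $d_1<\dots<d_n$ be its trimmed dates up to $t$, and put $B_k=m(g_{d_1}+\dots+g_{d_k})$ and $B_0=0$.

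For $j\ne i$ define
$$Y(u,k)=\sum_{l=k}^nq^{d_l-u}r^{l-k}\bigl(e^{B_l-B_{k-1}}-e^{B_{l-1}-B_{k-1}}\bigr),\qquad Y(u,n+1)=0.$$
Let $R_j(u)$ be the part of $R_j$ accumulated before period $u$. If $j$ is open with index $d_k\le t$ at the start of period $u$, set $M_j(u)=e^{R_j(u)}(1+Y(u,k))$. Otherwise set $M_j(u)=e^{R_j(u)}$; the process is then constant.

Suppose the index is $d_k$. If $j$ is not shortlisted, the conditional mean of $M_j$ does not change, because $qY(u+1,k)=Y(u,k)$. If $j$ is shortlisted, then (3) and convexity give $e^{mg_u}-1\le q^{d_k-u}(e^{mg_{d_k}}-1)$. Hence
$$
\begin{aligned}
e^{mg_u}\bigl(1+pY(u+1,k+1)\bigr)&\le1+q^{d_k-u}(e^{mg_{d_k}}-1)+e^{mg_{d_k}}pY(u+1,k+1)\\
&=1+Y(u,k).
\end{aligned}
$$
So $M_j$ is a supermartingale, and $M_j(t+1)=e^{R_j}$.

For item $i$, set $M_i\equiv0$ unless $t$ is in its trimmed calendar, in which case $t=d_n$. Then for $u\le t$ set
$$M_i(u)=q^{t-u}r^{n-k}e^{B_n}$$
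if $i$ is open with index $d_k\le t$, and $M_i(u)=0$ otherwise. Put $M_i(t+1)=M_i(t)$. Since $p=qr$, the conditional mean of $M_i$ is preserved, except that the process drops to zero if date $t$ is used early. Moreover $R_i\le B_n$, so $M_i(t+1)\ge\mathbf 1\{i\in U_t\}e^{R_i}$.

Given the past, the shortlist is determined and the items move independently. Thus $\prod_jM_j$ is a supermartingale. The calendars are independent too, so removing the conditioning gives
$$\mathbb E\Bigl[\mathbf 1\{i\in U_t\}\prod_je^{R_j}\Bigr]\le\prod_j\mathbb EM_j(1).\tag{5}$$

*The budget cancels the exponential factors.* Condition only on the untrimmed calendar, and define $d_l$ and $B_l$ from it. For retained dates these agree with the earlier definitions. Since $g_u\le\eta_u$, rules (a) and (c) retain $d_l$ with probability at most $(1-\varepsilon)e^{-B_l}$. By (2), $\mathbb EM_i(1)\le y_{it}$. For $j\ne i$, again by (2),
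$$\mathbb EM_j(1)\le1+(1-\varepsilon)\,\mathbb E\sum_lq^{d_l-1}r^{l-1}\bigl(1-e^{-m_jg_{d_l}}\bigr)\le\exp\Bigl((1-\varepsilon)m_j\sum_{u\le t}g_uy_{ju}\Bigr).$$
The capacity constraints of (LP) give $\sum_jm_j\sum_ug_uy_{ju}\le\mu$. So the right side of (5) is at most $y_{it}e^{(1-\varepsilon)\mu}$, and (4) completes the proof. ∎

Put $Z_t=\min\{1,O_t\}\,v_t(U_t)$ and $V_t=v_t(N_t)-Z_t$.

**Lemma 2.7** *The value selected by CK in period $t$ is at least $(1-\rho)V_t$ and at least $V_t-c$.*

*Proof.* Assume $w(N_t)>W$, since otherwise the whole shortlist fits. Let $\omega=w_{\max}-1$. The greedy solution has weight at least $W-\omega$.

Suppose $O_t>0$. Then $N_t=U_t$, and the fractional relaxation of (KP) has value $F\ge v_t(N_t)/(1+O_t)\ge V_t$. The greedy solution has value at least $(1-\omega/W)F$. Together with one further item it has value at least $F$. This gives the bounds $F-c$ and, using the best single item, $F/2$.

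Suppose $O_t=0$. Then $V_t=v_t(N_t)$ and the last item of $N_t$ is not in $U_t$. By minimality, removing it leaves weight at most $W-1$. This gives the bounds $V_t-c$ and $V_t/2$. It also shows that $w(N_t)\le W+\omega$, so the greedy value is at least $\frac{W-\omega}{W+\omega}V_t\ge(1-2\omega/W)V_t$. ∎

*Proof of Theorem 2.2.* Put $b=1+a$. Comparison with an integral gives
$$\frac1{1+t/b}\le\eta_t\le\min\{1,b/t\}.\tag{6}$$

We first check that $\Lambda(1+z)\le H$. One of the two bounds follows from $\Lambda\le b(1+\ln T)$ and $1+z\le b$. For the other, if $T\le b$, then $\Lambda\le T$ and $z\le\ln2$. If $T=be^s$ with $s>0$, then $\Lambda\le b(1+s)$ and $1+z\le2+s$, and $(1+s)(2+s)\le3e^s$.

By the choice of $\mu$,
$$c\mu\Lambda=(1+z)S/\mu=\sqrt{cS\Lambda(1+z)}\le\sqrt{cSH}.\tag{7}$$
If $z\ge\mu$, this shows $S\le\sqrt{cSH}$, and (1) holds because savings are nonnegative. So assume $z<\mu$, which gives $\varepsilon\mu=z$.

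Next, $\kappa_te^{-z}\le1/\mu$ for all $t$. If $z=\ln(1+T/b)$, this holds because $e^{-z}\le\eta_t$ by (6). If $z=a$, it holds because $\Lambda\ge1$ and $S\le cI$ give $\mu^2\le bI\le I^2$.

Lemma 2.6 now yields $\mathbb E\sum_tZ_t\le S/\mu$. With Lemma 2.5 and (7),
$$\mathbb E\sum_tV_t\ge S-c-c\mu\Lambda-(1+z)S/\mu\ge S-c-2\sqrt{cSH}.$$
By Lemmas 2.1 and 2.7, the saving of CK is at least $S-c-2\sqrt{cSH}-\min\{\rho S,cT\}$. This is (1). ∎

## 3 Worst-Case Results

All instances in this section belong to the model of [11], with $\beta=1$. Auxiliary notation is local to each proof.

### 3.1 The MPI Heuristic

The index that [11] assigns to an item $k$ periods before its deadline is
$$\frac{c_i\beta(q_i-p_i)(\beta p_i)^{k-1}}{1-\beta(q_i-p_i)\frac{1-(\beta p_i)^{k-1}}{1-\beta p_i}}.$$

**Proposition 3.1** *There are instances with unit weights, $c=1$ and $T=2$ on which $J^{\rm MPI}-J^*\ge I/40-o(I)$.*

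*Proof.* Let $W=n$, $q_i=1/2$ and $p_i=0$. Take $n$ items with deadline 1 and cost $1/4$, and $4n$ items with deadline 2 and cost 1. Their initial indices are $1/8$ and $0$. The heuristic therefore starts with the first kind and saves at most $n/8+n/2$. Selecting only the second kind saves $n/4+\frac12\mathbb E\min\{n,\mathrm{Bin}(3n,\frac12)\}=3n/4-o(n)$. ∎

### 3.2 Tightness against the Relaxation

**Proposition 3.2** *Let $A,K\ge1$ and $n\ge2^{15}$ be integers with $AK\ge2$. There is an instance with unit weights, $c=1$, $I\le4^AAKn$, $T\le2^{K+1}An$ and $S\le AKn/2$ such that*
$$J^*-J^{\rm LP}\ge AK\sqrt n/128 .$$

With $A=1$ and $n\le2^K$, the gap is $\Omega(\sqrt{I\log T})$. With $n=2^{15}$, $K\le2^A$ and $A\le2^K$, it is $\Omega(\sqrt{S\log I\log T})$. So no policy can improve the bound (1) on $J^\pi-J^{\rm LP}$ by more than a factor $O(\sqrt{\log I})$ on all instances. We do not know whether this last factor can be removed.

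*Proof.* Let $W=1$ and let all costs be one. Divide time into $AK$ consecutive phases: for $j=1,\dots,K$ in turn, take $A$ phases of length $n2^j$. Each phase has its own class of items, whose deadline is the end of the phase.

Consider a phase of length $l$ preceded by $\tau$ periods. Its class has $\lceil nq^{-\tau}\rceil$ items, with
$$q=2^{-1/l},\qquad p=(1-s)q,\qquad s=\frac{n/2}{q+q^2+\dots+q^l}\le\frac12 .$$
Since $\tau\le2Al$, the bound on $I$ follows. The values $v_{it}=sq^{T_i-t+1}$ of an item sum to $n/2$ over its own phase.

During a phase, an item of a later class has at most half the value of an item of the current class. For equal phase lengths this holds because $q^l=1/2$. Doubling $l$ at least doubles $\sum_{h\le l}2^{-h/l}$, so a class with a longer phase has at most half the value of $s$. Its factor $q^{T_i-t+1}$ is at most $1/2$, while that of the current class is at least $1/2$. In particular, $S\le AKn/2$.

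In (LP), devote each phase to its own class, spreading $\min\{1,\sum_ix_{it}\}$ equally over that class, where the sum is over its items. If this minimum always equals one, the class saves $n/2$. Otherwise its expected cost is below one, whereas its passive cost is at least $n/2$. Thus $S\ge AK(n/2-1)$.

Now fix a policy and a phase. Let $Y\le n/2$ be the value collected during the phase from its own class. The total value collected during the phase is at most $Y+(n/2-Y)/2$. If $N$ items of the class are present at its start, Lemma 2.1 bounds the conditional mean of $Y$ by their passive cost $N/2$. Also, $N$ is stochastically dominated by $X\sim\mathrm{Bin}(\lceil nq^{-\tau}\rceil,q^\tau)$. So the expected value collected is at most
$$n/2-\mathbb E(n-X)^+/4 .$$

We have $n\le\mathbb EX<n+1$. After the first phase, $\tau\ge l/2$, so $X$ has variance $\sigma^2\ge n/4$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|X-\mathbb EX|\ge\sigma/2$, and hence $\mathbb E(n-X)^+\ge\sqrt n/8-1$. Therefore
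$$J^*-J^{\rm LP}\ge(AK-1)\bigl(\sqrt n/32-1/4\bigr)-AK\ge AK\sqrt n/128.\qquad∎$$

### 3.3 Arbitrary Weights

**Theorem 3.3 (Additive hardness)** *For every fixed $\delta>0$, it is NP-hard to compute $J^*$ within additive error $cI^{1-\delta}$ on instances with arbitrary binary-encoded weights, even if $T\le I$.*

The cost of a polynomial-time policy can be estimated within $c$ by simulation. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such policy satisfies the bound (1) on $J^\pi-J^*$ with the packing term deleted, or with that term replaced by $cT^{1-\delta}$.

The reduction uses many copies of each item, so packing alone enforces only a fractional exact cover. The room left in the knapsack is used by small items, whose cost is strictly concave in the fractions and so penalizes non-integral covers.

*Proof.* We reduce from Exact Cover by 3-Sets, which is NP-complete [6]: given distinct triples $E_1,\dots,E_m\subseteq\{1,\dots,n\}$, do some of them partition the ground set? We may assume $n\le3m$.

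*Sizes.* Put $B=3n^2+1$, $a_j=j+j^2B+j^3B^2$, $Q=4a_n$, $\sigma_j=Q+a_j$ and $\sigma(e)=\sum_{j\in E_e}\sigma_j$. Then $Q<\sigma_j\le5Q/4$. A sum of three numbers $\sigma_j$ determines the first three power sums of their subscripts, and hence the multiset of subscripts.

Let $M$ be a multiple of 4, to be chosen later. Put
$$\gamma=\frac1{4m},\qquad s=\frac\gamma M,\qquad\lambda_e=(M+1)^{e-1},\qquad b_e=\lambda_e-1,\qquad R=9M\lambda_m,\qquad W=8QR .$$
The horizon $T=2mM$ consists of $2m$ consecutive *windows* of $M$ periods.

*Items.* There are $M$ copies of each of the following *solid* items, with $q=1$ and $p=0$. The weight of each is $R$ times its size, plus the correction.

| Item | Size | Correction | Deadline |
|---|---|---|---|
| element $j$ | $\sigma_j$ | $0$ | $mM$ |
| link $e$ | $\sigma(e)$ | $-\frac34M\lambda_e$ | $T$ |
| filler $e$ | $\sigma(e)$ | $\frac14M\lambda_e$ | $T$ |
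| tag of window $e$ | $8Q-\sigma(e)$ | $-b_e$ | $eM$ |
| tag of window $m+e$ | $8Q-\sigma(e)$ | $-b_e-\frac14M\lambda_e$ | $(m+e)M$ |

A solid item costs $P=17m^2$ times its size. Elements and tags cost a further $P$.

For each $e$ there is also a group of $M$ *grains*, with weight $\lambda_e$, deadline $T$, $q=1$, $p=1-s$ and cost $(1-s)^{-(2(m-e)+1)M}$. This cost is at most 2, since $sT=1/2$. The grains of all groups below $e$ have total weight $b_e$.

*Structure of a schedule.* Every solid size exceeds $Q$, and every correction is at most $R/9$ in absolute value. A set of solids of total size above $8Q$ has a subset of at most eight items with that property, and this subset does not fit. So the solids selected in a period have total size at most $8Q$. There are at most seven of them, and at most one is a tag.

Let $\Delta$ be the unused size summed over all periods, plus the number of elements and tags that perish. The solids cost $C_0+P\Delta$, where $C_0$ is $P$ times the difference between their total size and $8QT$.

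Call a period *regular* if its solids have total size $8Q$ and include a tag of the current window. Suppose $\Delta'$ tags perish. The $kM$ tags with deadline at most $kM$ then occupy all but at most $\Delta'$ of the first $kM$ periods. Tags of earlier windows have expired by window $k$, so at most $\Delta'$ periods of that window lack its tag. Hence at most $2m\Delta$ periods are irregular.

In a regular period of window $e$ or $m+e$, the solids other than the tag have total size $\sigma(e)\in(3Q,15Q/4]$. They are therefore link $e$, filler $e$, or the three elements of $E_e$. The filler is too heavy in window $e$, and the elements have expired in window $m+e$. Four cases remain.

| Window | Companion of the tag | Room for grains |
|---|---|---|
| $e$ | elements | $b_e$ |
| $e$ | link | $b_e+\frac34M\lambda_e$ |
| $m+e$ | filler | $b_e$ |
| $m+e$ | link | $b_e+M\lambda_e$ |

In each case all grains of lower groups fit, and no grain of a higher group fits. The number of grains of group $e$ that fit is $0$, $3M/4$, $0$ and $M$, respectively, with or without the lower groups.

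*Cost of the grains.* Fix a policy and a group $e$. Let $x_eM$ be the random number of regular periods of window $e$ that use a link. Let $n_t$ and $k_t$ be the numbers of grains of the group present and selected in period $t$. Write
$$\tilde n_t=M-s\sum_{u<t}k_u,\qquad X_e=\max_t|n_t-\tilde n_t|.$$
The difference $n_t-\tilde n_t$ is a martingale with second moment at most $\mathbb E\sum_usk_u\le M$. By Doob's inequality, $\mathbb EX_e\le2\sqrt M$.

Each of those $x_eM$ periods decreases $\tilde n_t$ by at most $3\gamma/4$, and each irregular period decreases it by at most $\gamma$. There are only $M$ copies of link $e$, so at most $(2(m-e)+1-x_e)M$ other regular periods admit grains of the group. All of them come after window $e$, and in each of them $\tilde n_{t+1}\ge(1-s)\tilde n_t-sX_e$. Consequently, on every sample path,
$$n_{T+1}\ge M\bigl(1-\tfrac34\gamma x_e\bigr)(1-s)^{(2(m-e)+1-x_e)M}-\tfrac32X_e-\tfrac12\Delta .$$
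Since $(1-s)^{-M}\ge e^\gamma$, the group costs at least
$$Mh(x_e)-3X_e-\Delta,\qquad\text{where } h(x)=\bigl(1-\tfrac34\gamma x\bigr)\exp(\gamma x).\tag{8}$$
On $[0,1]$ we have $h''\le-\gamma^2/2$, so
$$h(x)\ge1-x+xh(1)+\frac{\gamma^2}8\min\{x,1-x\}.\tag{9}$$
Put $h_0=n/3+(m-n/3)h(1)$.

*Suppose there is no exact cover.* The number of copies of element $j$ selected in regular periods lies between $M-\Delta-14m\Delta$ and $M$. The quantity $\sum_{e:\,j\in E_e}(1-x_e)M$ exceeds this number by between $0$ and $2m\Delta$. Hence
$$\Bigl|\sum_{e:\,j\in E_e}(1-x_e)-1\Bigr|\le\frac{15m\Delta}M\qquad\text{for all }j.$$
Summing over $j$ gives $|\sum_ex_e-(m-n/3)|\le15m^2\Delta/M$. If each $x_e$ is rounded to a nearest integer, some covering equation fails by at least one. Thus $\sum_e\min\{x_e,1-x_e\}\ge1-15m\Delta/M$.

Insert these two estimates into (8) and (9), using $|h(1)-1|\le1$. The terms involving $\Delta$ lower the cost of the grains by at most $(15m^2+m+1)\Delta\le P\Delta$. Adding the cost of the solids and taking expectations,
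$$J^*\ge C_0+Mh_0+M\gamma^2/8-6m\sqrt M.\tag{10}$$

*Suppose there is an exact cover.* For a triple $e$ in the cover, pack the tag with the elements in window $e$ and with the link in window $m+e$. For any other triple, use the link in window $e$ and the filler in window $m+e$. Then $\Delta=0$. In both windows, select all present grains of groups below $e$ and as many of group $e$ as fit.

A group in the cover has expected cost exactly $M$. For any other group $e$, throughout window $e$ we have $\tilde n_t\ge3M/4$, and so $k_t\ge3M/4-X_e$. In expectation, at most $M(1-\frac34\gamma)+\sqrt M$ of its grains survive that window. The survivors are then selected, while present, in $2(m-e)M$ further periods. As $(1-s)^{-M}=\exp(\gamma)+O(1/M)$, the group costs at most $Mh(1)+O(\sqrt M)$. Therefore
$$J^*\le C_0+Mh_0+O(m\sqrt M).\tag{11}$$

Finally, $T\le I=(n+5m)M\le8mM$, and $c$ is bounded by a polynomial in $m$ independent of $M$. The bounds (10) and (11) differ by $M/(128m^2)-O(m\sqrt M)$. For fixed $\delta\in(0,1)$, a sufficiently large $M$, polynomial in $m$, makes this difference exceed $10cI^{1-\delta}$. All data are rational and of polynomial length, so an approximation of $J^*$ within $cI^{1-\delta}$ decides the instance. ∎

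## References

[1] S. Alaei. Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing* 43 (2014), 930–972.

[2] D. B. Brown and J. E. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science* 66 (2020), 3029–3050.

[3] D. B. Brown and J. Zhang. Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation. *Operations Research* (2025), doi:10.1287/opre.2022.0601.

[4] B. Brubach, K. A. Sankararaman, A. Srinivasan and P. Xu. Attenuate locally, win globally: attenuation-based frameworks for online stochastic matching with timeouts. *Algorithmica* 82 (2020), 64–87.

[5] M. Cygan, M. Englert, A. Gupta, M. Mucha and P. Sankowski. Catch them if you can: how to serve impatient users. *Proceedings of ITCS*, 2013.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

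[7] N. Gast, B. Gaujal and C. Yan. LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.

[8] D. Graczová and P. Jacko. Generalized restless bandits and the knapsack problem for perishable inventories. *Operations Research* 62 (2014), 696–711.

[9] W. Hu and P. Frazier. An asymptotically optimal index policy for finite-horizon restless bandits. arXiv:1707.00205.

[10] P. Jacko. Resource capacity allocation to stochastic dynamic competitors: knapsack problem for perishable items and index-knapsack heuristic. *Annals of Operations Research* 241 (2016), 83–107.

[11] P. Jacko and J. Niño-Mora. Time-constrained restless bandits and the knapsack problem for perishable items (extended abstract). *Electronic Notes in Discrete Mathematics* 28 (2007), 145–152.

[12] C. Maglaras. Discrete-review policies for scheduling stochastic networks: trajectory tracking and fluid-scale asymptotic optimality. *Annals of Applied Probability* 10 (2000), 897–929.

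[13] D. Segev. Near-optimal adaptive policies for serving stochastically departing customers. arXiv:2209.13878.

[14] P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability* 25A (1988), 287–298.

[15] C. Yan, W. Wang and L. Ying. Achieving $\tilde{O}(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.
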